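# Near-Linear Beam Training in Line-of-Sight Multihop MmWave Networks: A Sharp Threshold at Three Times the Training Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dense mmWave network with $V$ nodes can have on the order of $V^2$ links, each of which needs its own beam. Under line of sight, the best beam of a link points at its receiver, so all these beams depend on the same $V$ unknown positions. We ask how many links must be trained before the beams of the others can be inferred. Suppose that training a link returns its bearing with error at most $\epsilon$. For every fixed $c>3$ and all small $\epsilon$, we give an algorithm that trains $O(V\log^3V)$ links in expectation and finds every bearing within $c\epsilon$. This holds for every placement of the nodes in the plane, and the bound does not depend on the number of beams $B$. The constant 3 is optimal: any smaller factor requires $\Omega(V\min\{V,B\})$ trainings. The number of trainings is optimal up to a factor $O(\log^2V)$. As an application, we obtain a regret bound for joint path and beam selection in which $B$ multiplies the number of nodes instead of the number of links.**

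## I. Introduction

Self-backhauled mmWave networks relay traffic through densely placed base stations over narrow beams. Density gives the network many routes to choose from. It also gives it many links to align: $V$ nodes in mutual line of sight (LoS) have $E=\binom V2$ links, each with $B$ candidate beams.

Zhao, Zhang, Li, Li and Guo [1] point out that training every link before routing is expensive. They formulate joint path and beam selection (JPBS) as a combinatorial bandit, and run a separate unimodal beam search on each link. Their measurements also show that the best beam of a link lies roughly in its LoS direction. This ties the links together, because $\binom V2$ directions are determined by $2V$ coordinates. It suggests a question that their model does not address: *must every link be searched at all?*

With exact directions and generic positions, triangulation would settle the question. Beam training is accurate only to about a beamwidth, which causes three difficulties. Distant anchors cannot resolve the direction between two close nodes. Triangulating from already triangulated nodes accumulates error. Among nearly collinear nodes, directions do not even reveal which nodes are close.

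In this work, we show that a near-linear number of trainings suffices nonetheless, and we determine how much accuracy must be given up. Our contributions are the following.

(1) We formulate all-links beam training and propose Hub-based Beam Training (HBT). It trains $O(V\log^3V)$ links and estimates every bearing within a factor arbitrarily close to 3 of the training error. When training returns the best beam of a link, this leaves at most five candidate beams on every link.

(2) We prove that 3 is a sharp threshold. Below it, the cost is $V\min\{V,B\}$ up to a logarithmic factor, and for $V\le B/2$ an algorithm that never fails must train every link. Above it, $\Omega(V\log V)$ trainings remain necessary.

(3) We apply HBT to JPBS. The resulting bound needs no lower bound on the cost difference between adjacent beams.

## II. Related Work

### A. Beam Alignment and Joint Path and Beam Selection

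The search on one link can be shortened by using channel sparsity [2] or unimodality [3], [4]. For networks, [1] states a regret bound proportional to $BE$. It also states one proportional to $(D_H/D_L)^2E$, where $D_H$ and $D_L$ bound the cost difference of adjacent beams from above and below. These works lower the cost of each search, whereas we lower the number of searches.

### B. Geometry-Aided Beam Training

Alexandropoulos [5] aligns a backhaul link using position information. Kokshoorn et al. [6] let base stations with known relative positions combine their angle estimates of a user. In our problem no position or distance is known.

### C. Localization from Bearings

For generic points in the plane, $2V-3$ suitably chosen exact bearings determine all others [7]. S. Zhao and Zelazo [8] characterize localizability from bearings and study the sensitivity of a given network to errors. Bruck et al. [9] and Basu et al. [10] give hardness results and linear programs for localization from angle information. In [8]–[10] the measured links are part of the input. To our knowledge, no earlier result selects near-linearly many noisy bearings that determine all the others with constant loss.

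### D. Geometric Spanners and Pair Decompositions

We borrow several known tools. These are nearest neighbors in cones under a vertex order [11], [12], backward analysis [13], and semi-separated pair decompositions [14], [15]. We also complete a rank-one matrix from the row and column of a large entry, as in cross approximation [16]. Our lower bound is related to the fact that a complete bipartite graph has no proper spanner of stretch below 3 [17].

## III. System Model and Problem Formulation

### A. System Model

The $V\ge2$ nodes lie at distinct unknown points $z_1,\dots,z_V\in\mathbb C$. Every pair $\{i,j\}$ is joined by an LoS link, whose *bearing* is $\phi_{ij}=\arg(z_j-z_i)$. For angles, $|\cdot|$ denotes distance modulo $2\pi$. The nodes share a reference direction. Sec. VI discusses unknown orientations and missing links.

Each node has $B$ beams, where $B\ge6$ is even. The beams are centered at the multiples of $2\pi/B$, and the beam centered at $\beta$ has the *sector* $[\beta-\pi/B,\beta+\pi/B)$.

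**Assumption 1.** *[LoS peak] On each link, the beam whose sector contains the bearing minimizes the expected delay. We call it the best beam.*

**Assumption 2.** *[Training accuracy] Training the link $\{i,j\}$ returns an angle $\hat\phi_{ij}$ with $|\hat\phi_{ij}-\phi_{ij}|\le\epsilon$, where $\epsilon>0$ is known.*

The errors may be adversarial, and a link that is requested twice gives the same answer. Reversing a link adds $\pi$ to its bearing, its answer and any estimate of it. Training is *ideal* if it returns the center of the best beam, in which case $\epsilon=\pi/B$.

### B. Problem Formulation

An algorithm for *all-links beam training* trains links adaptively and then outputs an estimate $\tilde\phi_{ij}$ for every pair. It *attains factor $c$* if

$$|\tilde\phi_{ij}-\phi_{ij}|\le c\,\epsilon\qquad\text{for all }i\ne j.$$

Its cost is the expected number of trained links on the worst placement.

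## IV. Geometry-Based Beam Training

We first give an elementary baseline whose cost grows with $B$. We then present HBT, which removes this dependence.

### A. Sorting-Based Beam Training

The baseline sorts the nodes across each sector boundary direction, using one training per comparison.

**Theorem 1.** *With ideal training, $O(V\min\{V,B\log V\})$ trainings find the best beam of every link, and hence attain factor 1.*

**Proof outline for Theorem 1:** Each boundary defines a total order of the nodes, and these orders together determine every sector. The proof is in Appendix VIII-A.

**Remark:** For narrow beams, $B\ge V$, this bound is no better than training every link.

### B. Hub-Based Beam Training (HBT)

Fix a small $\delta>0$. Let $K_{ij}$ be the closed disc with center $(z_i+z_j)/2$ and radius $(\frac12+\delta)|z_i-z_j|$. A node $p$ *serves* the pair $\{i,j\}$ if $z_p\in K_{ij}$. Such a node is close enough to the pair to act as a reference point, or *hub*, for it.

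**Lemma 1.** *There are absolute constants $C,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\epsilon\le\delta^2$. Let $S$ be a set of $m$ nodes whose links to $p$ have been trained. A procedure $\mathrm{Hub}(p,S)$ trains $O(\delta^{-4}m\log^2 2m)$ further links in expectation and returns an estimate for every pair in $S$. On every pair that $p$ serves, the error is at most $(3+C\delta)\epsilon$.*

The procedure does not need to know which pairs $p$ serves. Finding a hub for each pair is the task of Alg. 1. The nodes become hubs in random order. Hub $p$ trains its link to a later node $i$ unless an earlier node lies roughly on the way. In that case it stores a pointer $w(p,i)$ to the earlier node.

**Algorithm 1** HBT

1. Set $\gamma=\delta/12$. Number the nodes $1,\dots,V$ in uniformly random order.
2. For $p=1,\dots,V-1$: set $S_p=\emptyset$, perform steps 3–5 for each $i>p$, and then run $\mathrm{Hub}(p,S_p)$.
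3. Let $Q=\{q<p:\ |\tilde\phi_{qp}-\tilde\phi_{qi}|\ge\pi/2-\gamma\}$.
4. If $Q\neq\emptyset$, pick any $h\in Q$. While some $v\in\{p,i\}$ is not in $S_h$, replace $h$ by $w(h,v)$. Let $\tilde\phi_{pi}$ be the estimate returned by $\mathrm{Hub}(h,S_h)$.
5. If some $q\in Q$ has $|\tilde\phi_{pq}-\tilde\phi_{pi}|\le\gamma$, set $w(p,i)=q$. Otherwise train $\{p,i\}$, set $\tilde\phi_{pi}=\hat\phi_{pi}$, and add $i$ to $S_p$.

**Theorem 2.** *Under Assumption 2, let $\delta\le\delta_0$ and $\epsilon\le\delta^2$. On every placement, HBT always attains factor $3+C\delta$. Its expected number of trainings is*

$$O(\delta^{-5}\,V\log^3V).$$

**Proof outline for Theorem 2:**

(1) Following pointers never leaves the disc $K_{pi}$, so step 4 ends at a hub that serves the pair. The random order gives $\sum_p|S_p|=O(\delta^{-1}V\log V)$ in expectation.

(2) Once the bearings from a hub are known, the remaining unknowns are the ratios of the distances from it. These ratios form a rank-one matrix. We cut the matrix into blocks and complete each block from one row and one column. Nodes nearly collinear with the hub are handled by sorting and binary search.

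(3) Within a block, each estimate is a function of at most seven measured bearings. Their errors enter with coefficients whose absolute values sum to at most $3+O(\delta)$. Earlier estimates only guide the choice of hubs and links, so errors do not accumulate.

The proof is in Appendices VIII-B and VIII-C.

**Remark:** The bound does not depend on $B$, on the ratios of the distances, or on how nearly collinear the nodes are. With ideal training and $C\delta<1$, the center of the best beam is less than $5\pi/B$ from the estimate. At most five beams qualify.

## V. Analytical Evaluation

We evaluate HBT against lower bounds and then in terms of regret. We have not optimized its constants, which are large, and we report no experiments.

### A. Lower Bounds

**Theorem 3.** *Let training be ideal. Consider an algorithm that attains factor $c$ with probability at least $2/3$ on every placement.*

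*(a) If $c<3$, its cost is $\Omega(V\min\{V,B\})$. If in addition it never fails and $V\le B/2$, then on some placement it trains all $\binom V2$ links.*

*(b) If $c<B/2$, its cost is $\Omega(V\log V)$.*

**Proof outline for Theorem 3:** Nodes on a circle can be moved so that one bearing changes by almost $3\epsilon$ while every other bearing stays in its sector. Nodes on a line encode sorting. The proof is in Appendix VIII-D.

Theorems 1–3 determine the cost with ideal training, up to logarithms, on both sides of the threshold.

| Factor | Lower bound | Upper bound |
|---|---|---|
| $1\le c<3$ | $\Omega(V\min\{V,B\})$ | $O(V\min\{V,B\log V\})$ |
| fixed $c>3$, $B\ge B_0(c)$ | $\Omega(V\log V)$ | $O(V\log^3V)$ |

### B. Regret of Joint Path and Beam Selection

In each round of JPBS [1], the learner sends a packet along a loop-free source–destination path, choosing a beam on each link. It observes the delay of each link used. Delays are independent and geometric. Regret is the expected total delay over $T$ rounds in excess of that of the best path and beams.

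Suppose that all expected delays are at most $D$. Suppose also that every beam centered more than $\kappa\pi/B$ from the bearing has expected delay at least $g$ above that of the best beam. The parameters $\kappa\ge1$ and $0<g\le D$ are known.

**Corollary 1.** *Under Assumption 1, take any JPBS algorithm. Let $R_0(T)$ bound its regret whenever each link is restricted to a list of $O(\kappa)$ beams that contains the best beam. Running HBT first gives regret at most*

$$O\!\left(\frac{D^3}{g^2}\,BV\log^3V\,\log(VBT)\right)+R_0(T).$$

The proof is in Appendix VIII-E.

**Remark:** The factor $B$ now multiplies $V$ instead of $E=\Theta(V^2)$. The delay may be constant outside the main lobe, in which case the ratio $D_H/D_L$ of [1] is infinite.

## VI. Discussions

### A. Extensions

*Unknown orientations.* Suppose each node measures angles in its own frame. Training $\{1,i\}$ from both ends gives the offset of node $i$ within $2\epsilon$. All answers are then $3\epsilon$-accurate in the frame of node 1, and converting an estimate back adds $2\epsilon$. If $3\epsilon\le\delta^2$, HBT therefore attains factor $11+O(\delta)$ at the same order of cost.

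*Limited range.* Suppose the known link graph joins the nodes within distance $R$, and training works up to distance $4R$. Run HBT on the two-hop neighborhood of each node of a maximal independent set. These neighborhoods have diameter at most $4R$ and cover all links. By disc packing each node lies in at most 25 of them, so the bound of Theorem 2 still holds.

*Arbitrary link sets.* Some assumption on the trainable links is necessary. Place nodes at $\pm1,\dots,\pm V/2$ and allow only links between opposite signs. Move the ends of one link to $\pm z$ with $|z|$ tiny. Its bearing becomes arbitrary, and no other ideal answer changes. Hence all $V^2/4$ links must be trained.

### B. Other Applications

Theorem 2 uses only Assumption 2. It therefore applies to any planar network of direction sensors with bounded error, such as cameras or acoustic arrays.

## VII. Conclusion and Future Work

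In an LoS network, training $O(\log^3V)$ links per node determines the beams of all links up to a constant number of candidates. The training error must be allowed to triple, and any larger allowance suffices.

Several questions remain open: (1) whether $O(V\log V)$ trainings suffice; (2) the cost at factor exactly 3; (3) the threshold for nodes in three dimensions with two-dimensional beamforming.

## VIII. Appendix

The $O(\cdot)$ notation hides absolute constants, and $\delta_0$ is taken sufficiently small. In particular, $C\delta<1$ and $16\epsilon\le\gamma$. The imaginary unit is written $\mathrm i$.

### A. Proof of Theorem 1

For a sector boundary $\beta$, write $i\prec_\beta j$ if $\phi_{ij}\in[\beta,\beta+\pi)$. The corresponding half-open half-plane is closed under addition and contains exactly one of $\pm z$ for each $z\ne0$. So $\prec_\beta$ is a strict total order.

Since $B$ is even, this half-plane is a union of sectors, and one ideal training decides a comparison. Merge sort finds all $B$ orders with $O(BV\log V)$ trainings. For consecutive boundaries $\beta,\beta'$, we have $\phi_{ij}\in[\beta,\beta')$ exactly when $i\prec_\beta j$ and $j\prec_{\beta'}i$. If $B\log V>V$, train every link instead. □

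### B. Proof of Theorem 2

*Accuracy.* We show by induction on $p$ that, for all $i>p$:

- (i) $|\tilde\phi_{pi}-\phi_{pi}|\le(3+C\delta)\epsilon$.
- (ii) If $i\notin S_p$, then $z_{w(p,i)}$ lies in the convex hull of $z_p$ and the disc of radius $\delta|z_p-z_i|/2$ about $z_i$.

An angle computed from two estimates that satisfy (i) has error at most $8\epsilon\le\gamma/2$. So each $q\in Q$ sees the segment $z_pz_i$ under a true angle of at least $\pi/2-2\gamma$. By the inscribed angle theorem, its distance from the midpoint is at most

$$\tfrac12|z_p-z_i|\cot(\pi/4-\gamma)\le(\tfrac12+\delta)|z_p-z_i|.$$

Thus every $q\in Q$ serves $\{p,i\}$.

Suppose $h<p$ serves $\{p,i\}$ and $v\in\{p,i\}\setminus S_h$. Then $|z_h-z_v|\le2|z_p-z_i|$. The disc in (ii) for $(h,v)$ therefore has radius at most $\delta|z_p-z_i|$ and lies in $K_{pi}$. By convexity, $w(h,v)$ also serves $\{p,i\}$.

Since $w(h,v)<h$, the loop in step 4 ends, and it ends at a serving hub $h$ with $p,i\in S_h$. By Lemma 1, the estimate of step 4 satisfies (i). So does a trained value in step 5.

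For (ii), let $q=w(p,i)$ and normalize $z_p=0$, $z_i=1$, $z_q=\rho e^{\mathrm i\psi}$. The test in step 5 gives $|\psi|\le2\gamma$. Let $\chi\ge\pi/2-2\gamma$ be the angle of the triangle at $z_q$. Since $q$ serves the pair, $|z_q-1|\le2$. Projecting onto the side $z_pz_q$ gives

$$\rho=\cos\psi+|z_q-1|\cos\chi\le1+4\gamma .$$

Hence $z_q$ lies on the segment from $0$ to $\max\{\rho,1\}e^{\mathrm i\psi}$. The latter point is within $6\gamma=\delta/2$ of $1$, which proves (ii).

*Cost.* Divide the directions around each node into $k=\lceil4\pi/\gamma\rceil$ fixed cones of angle at most $\gamma/2$. Suppose some $q<p$ lies in the same cone of $p$ as $i$, with $|z_q-z_p|\le|z_i-z_p|$. In the triangle $pqi$, the angle at $q$ is then at least the angle at $i$, so it is at least $\pi/2-\gamma/4$. Therefore $q\in Q$. Moreover $q$ passes the test in step 5, so $i\notin S_p$.

Thus $i\in S_p$ only if, among the $p$ nodes $1,\dots,p-1,i$, node $i$ is strictly the nearest to $p$ in its cone. Condition on the node in position $p$ and on the set of these $p$ nodes. The node in position $i$ is uniform in this set, and at most $k$ of its members are strictly nearest in their cones. Hence $\Pr(i\in S_p)\le k/p$, and

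$$\mathbb E\sum_p|S_p|\le kV(1+\ln V).$$

Applying Lemma 1 to each $S_p$ completes the proof. □

### C. Proof of Lemma 1

Put the hub at the origin and write $z_i=r_ie^{\mathrm i\alpha_i}$. The measured values $\hat\alpha_i=\hat\phi_{pi}$ are known. Denote the measurement errors by $\xi_i=\hat\alpha_i-\alpha_i$ and $\xi_{ij}=\hat\phi_{ij}-\phi_{ij}$.

**Identities.** For real $x$, define

$$F(\alpha,\alpha',x)=\alpha'+\arg(1-\zeta),\qquad \zeta=xe^{\mathrm i\psi},\quad\psi=\alpha-\alpha'.$$

Differentiation gives

$$\partial_1F=\operatorname{Re}\frac{\zeta}{\zeta-1}=1-\partial_2F,\qquad \Big|\partial_1F-\frac12\Big|\le\frac{|1+\zeta|}{2|1-\zeta|},\qquad \partial_3F=\frac{-\sin\psi}{|1-\zeta|^2}.\tag{1}$$

For nodes $u,v$ we have $\phi_{uv}=F(\alpha_u,\alpha_v,x)$ with $x=r_u/r_v$ and $\zeta=z_u/z_v$. The sine rule reads

$$\sin(\alpha_u-\phi_{uv})=\frac{\sin\psi}{|1-\zeta|},\qquad \sin(\alpha_v-\phi_{uv})=\frac{x\sin\psi}{|1-\zeta|}.\tag{2}$$

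The hub serves $\{u,v\}$ exactly when

$$|1+\zeta|\le(1+2\delta)|1-\zeta|.\tag{3}$$

**Fans.** A *fan* consists of disjoint sets $A,W\subseteq S$, an angle $\alpha_A$ and a width $\ell\ge0$ such that

$$|\hat\alpha_i-\alpha_A|\le\ell\quad(i\in A),\qquad d_j:=\operatorname{dist}\big(\hat\alpha_j,\{\alpha_A,\alpha_A+\pi\}\big)\ge\ell/\delta^2\quad(j\in W).$$

We call the nodes of $A$ *rows* and those of $W$ *columns*. Lemma 2 in Appendix VIII-F covers all pairs of $S$ by fans of total size $O(\delta^{-2}m\log2m)$. It therefore suffices to handle the row–column pairs of one fan with $O(\delta^{-2}(|A|+|W|)\log2m)$ expected trainings.

Since $d_j\le\pi/2$, we have $\ell=O(\delta^2)$. Sort $A$ by Lemma 3, so that

$$i\text{ precedes }i'\ \Longrightarrow\ r_i\le(1+O(\ell+\epsilon))\,r_{i'}.\tag{4}$$

Each column falls into one of three cases. In the first two, $d_j<\epsilon/\delta$, and so $\ell\le\delta\epsilon$.

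**Case 1: $|\hat\alpha_j-\alpha_A|<\epsilon/\delta$.** Sort $A$ together with all these columns by Lemma 3, with $\omega=2\delta$. For a row–column pair in which $u$ precedes $v$, output $\tilde\phi_{uv}=\hat\alpha_v$.

Consider a served pair $\{u,v\}$ with $x=r_u/r_v\le1$. Here $|\psi|\le(1+3\delta)\epsilon/\delta\le2\delta$, so $|1-\zeta|\le1$. Squaring (3) gives

$$4x\cos\psi=|1+\zeta|^2-|1-\zeta|^2\le4\delta(1+\delta).$$

Hence $x\le(1+O(\delta))\delta$, and the sort does place $u$ first. The error is at most

$$\epsilon+|\arg(1-\zeta)|\le\epsilon+\frac{x|\psi|}{1-x}\le(2+O(\delta))\epsilon .$$

**Case 2: $|\hat\alpha_j-\alpha_A-\pi|<\epsilon/\delta$.** Fix $j$ and put $f_i=F(\alpha_A,\hat\alpha_j,r_i/r_j)$. This is the direction of $r_je^{\mathrm i\hat\alpha_j}-r_ie^{\mathrm i\alpha_A}$. It lies in the known arc between $\hat\alpha_j$ and $\alpha_A+\pi$, which has length less than $\epsilon/\delta$. We treat this arc as a real interval.

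For all angles involved, $\operatorname{Re}\zeta\le0$. By (1), $\partial_1F$ and $\partial_2F$ are then nonnegative with sum 1. Therefore

$$|f_i-\phi_{ij}|\le\ell+\epsilon\le(1+\delta)\epsilon.\tag{5}$$

So training $\{i,j\}$ reads $f_i$ with error at most $(2+\delta)\epsilon$.

By (1), $f_i$ is monotone in $r_i$, in a known sense, and $|x\,\partial_3F|\le\epsilon/\delta$. By (4), $f_i$ is thus monotone along the sorted list up to $O(\epsilon^2/\delta)=O(\delta\epsilon)$. Apply Lemma 4 to $f$ or $-f$ with $N=\lceil\delta^{-2}\rceil$. With $O(\delta^{-2}\log2m)$ trainings, it estimates every $f_i$ within $(2+O(\delta))\epsilon$.

Output these estimates as $\tilde\phi_{ij}$. By (5), the error is at most $(3+O(\delta))\epsilon$.

**Case 3: $d_j\ge\epsilon/\delta$.** Put $\sigma_j=\sin d_j$. Then $\ell+\epsilon=O(\delta\sigma_j)$. For every row $i$ it follows that

$$|\sin(\alpha_i-\alpha_j)|=(1+O(\delta))\sigma_j,\tag{6}$$

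and this remains true when each angle is moved by at most $\epsilon$.

*Step 1: forming blocks.* Fix $j$ and now put $f_i=r_i/(r_i+r_j)$. By (2),

$$f_i=\frac{|\sin(\alpha_j-\phi_{ij})|}{|\sin(\alpha_i-\phi_{ij})|+|\sin(\alpha_j-\phi_{ij})|}.$$

The denominator is at least $|\sin(\alpha_i-\alpha_j)|\ge\sigma_j/2$. Substituting measured angles therefore reads $f_i$ with error $O(\epsilon/\sigma_j)=O(\delta)$. By (4), $f_i$ is nondecreasing along the list up to $O(\delta)$.

Apply Lemma 4 on $[0,1]$ with $N=\lceil1/\delta\rceil$. It cuts the list into at most $N$ runs, each with a label $y$ such that $f_i=y+O(\delta)$ on the run. Split each run into $O(\log2m)$ dyadic intervals of list positions.

Divide each of $(0,\pi)$ and $(\pi,2\pi)$ into $O(1/\delta)$ arcs of length at most $\delta$. For each dyadic interval $I$, label $y$ and arc, let $J$ be the set of columns that use $I$ with label $y$ and have $\hat\alpha_j-\alpha_A$ in that arc. If $J\neq\emptyset$, we call $I\times J$ a *block*.

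Each row lies in $O(\delta^{-2}\log2m)$ blocks, and each column in $O(\delta^{-1}\log2m)$ blocks. We will train at most $|I|+|J|$ links per block, which is within the budget.

*Step 2: the estimates in a block.* For $(i,j)\in I\times J$, let $(u,v)=(i,j)$ if $y\le1/2$, and $(u,v)=(j,i)$ otherwise. Put $x_{ij}=r_u/r_v$. For a trained pair, define

$$\hat x_{ij}=\frac{\sin(\hat\alpha_v-\hat\phi_{uv})}{\sin(\hat\alpha_u-\hat\phi_{uv})}.$$

Let $a$ be the last row of $I$ if $y\le1/2$, and the first row otherwise. Train $\{a,j\}$ for all $j\in J$. Let $b\in J$ maximize $\sigma_j\hat x_{aj}$, and train $\{i,b\}$ for all $i\in I$. Output

$$\tilde\phi_{uv}=F(\hat\alpha_u,\hat\alpha_v,\tilde x_{ij}),\qquad \tilde x_{ij}=\begin{cases}\hat x_{ib}\,\hat x_{aj}/\hat x_{ab},&\hat x_{aj}>0,\\ 0,&\hat x_{aj}\le0.\end{cases}$$

If a formula is undefined, output anything. From now on assume that the block contains a served pair, since otherwise nothing is claimed.

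*Step 3: linearization.* Let $\zeta_0$ be the value of $z_u/z_v$ at a served pair. By construction, $x_{ij}\le1+O(\delta)$ on the block, and all values $z_u/z_v$ are within $O(\delta)$ of $\zeta_0$. From (3) and $|1+\zeta_0|+|1-\zeta_0|\ge2$ we get $|1-\zeta_0|\ge(1+\delta)^{-1}$. Also $|1-\zeta_0|\le3$.

By (1) and (3), throughout an $O(\delta)$-neighborhood of $\zeta_0$, the derivative $\partial_1F$ is within $O(\delta)$ of a fixed number in $[0,1]$. By (1) and (6), $\partial_3F=(1+O(\delta))\lambda\sigma_j$ at the angles in question, where $\lambda=\pm|1-\zeta_0|^{-2}$. The sign is the same on the whole block, because the columns share an arc.

The mean value theorem now gives a number $\mu\in[0,1]$ such that, for every pair of the block and every real $x'=x_{ij}+O(\delta)$,

$$F(\hat\alpha_u,\hat\alpha_v,x')-\phi_{uv}=\mu\xi_i+(1-\mu)\xi_j+(1+O(\delta))\lambda\sigma_j(x'-x_{ij})+O(\delta\epsilon).\tag{7}$$

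Consider a trained pair. By (2) and (6), $|\sin(\alpha_u-\phi_{uv})|\ge\sigma_j/4$. So $\hat x_{ij}$ is defined and equals $x_{ij}+O(\epsilon/\sigma_j)=x_{ij}+O(\delta)$.

The definition of $\hat x_{ij}$ says that $F(\hat\alpha_u,\hat\alpha_v,\hat x_{ij})=\hat\phi_{uv}$ modulo $\pi$. Both sides are within $O(\delta)$ of $\phi_{uv}$, so they agree modulo $2\pi$. Then (7) yields

$$\Delta_{ij}:=\lambda\sigma_j(\hat x_{ij}-x_{ij})=\xi_{ij}-\mu\xi_i-(1-\mu)\xi_j+O(\delta\epsilon).\tag{8}$$

In particular, $|\Delta_{ij}|\le(2+O(\delta))\epsilon$.

*Step 4: the error.* Fix $(i,j)$ in the block and put $s=x_{ij}/x_{aj}=x_{ib}/x_{ab}$. By (4) and the choice of $a$, we have $0<s\le1+O(\delta)$.

If $\hat x_{aj}\le0$, then

$$|\lambda\sigma_j(\tilde x_{ij}-x_{ij})|=s|\lambda|\sigma_jx_{aj}\le s|\Delta_{aj}|\le(2+O(\delta))\epsilon.$$

Hence $\tilde x_{ij}=x_{ij}+O(\delta)$, and (7) bounds the error by $(3+O(\delta))\epsilon$.

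If $\hat x_{aj}>0$, put $t=\sigma_j\hat x_{aj}/(\sigma_b\hat x_{ab})$. By the choice of $b$, $0<t\le1$. Multiplying the identity

$$\tilde x_{ij}-x_{ij}=\frac{\hat x_{aj}}{\hat x_{ab}}\Big[(\hat x_{ib}-x_{ib})-s(\hat x_{ab}-x_{ab})\Big]+s(\hat x_{aj}-x_{aj})$$

by $\lambda\sigma_j$ gives

$$\lambda\sigma_j(\tilde x_{ij}-x_{ij})=t\Delta_{ib}-st\Delta_{ab}+s\Delta_{aj}.$$

This is $O(\epsilon)$, so again $\tilde x_{ij}=x_{ij}+O(\delta)$. By (7) and (8),

$$\tilde\phi_{uv}-\phi_{uv}=t\xi_{ib}+s\xi_{aj}-st\,\xi_{ab}+\mu(1-t)(\xi_i-s\xi_a)+(1-\mu)(1-s)(\xi_j-t\xi_b)+O(\delta\epsilon).$$

Replacing $s$ by $\min\{s,1\}$ changes the right side by $O(\delta\epsilon)$. The absolute values of the seven coefficients then sum to

$$s+t+st+\mu(1-t)(1+s)+(1-\mu)(1-s)(1+t)=1+2\mu s+2(1-\mu)t\le3 .$$

Each $\xi$ has absolute value at most $\epsilon$, so the error is at most $(3+O(\delta))\epsilon$. □

### D. Proof of Theorem 3

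(a) Let $k=\min\{V,B/2\}$ and recall that $\epsilon=\pi/B$. Place $k$ nodes on the unit circle at

$$z_q=-\mathrm i\,e^{2\mathrm i\beta_q},\qquad\beta_q=2q\epsilon+a_q,\qquad q=0,\dots,k-1.$$

Then $z_{q'}-z_q=2\sin(\beta_{q'}-\beta_q)\,e^{\mathrm i(\beta_q+\beta_{q'})}$. Suppose all $|a_q-a_{q'}|<2\epsilon$. For $q<q'$ we then have $0<\beta_{q'}-\beta_q<\pi$, so

$$\phi_{qq'}=2(q+q')\epsilon+a_q+a_{q'}.$$

In the *base placement* all $a_q$ are zero, and every bearing is a beam center.

Fix a link and a positive $\tau\in(c/3,1)$. Define two more placements by taking $a_q=\pm\frac32\tau\epsilon$ at the ends of the link and $a_q=\mp\frac12\tau\epsilon$ elsewhere. The bearing of this link moves by $\pm3\tau\epsilon$. Every other bearing moves by $\tau\epsilon<\epsilon$, so its training answer does not change.

Let $P$ be the probability that the algorithm leaves this link untrained on the base placement. On that event, with the same coins, its output is the same on all three placements. The two perturbed bearings are $6\tau\epsilon>2c\epsilon$ apart, as $B\ge6$, so the output is wrong for at least one of them.

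The two failure probabilities therefore sum to at least $P$. This gives $P\le2/3$, and $P=0$ if the algorithm never fails. Summing over the links proves (a) for $V\le B/2$.

For larger $V$, use $\lfloor V/k\rfloor$ translates of the circle and keep the leftover nodes single. Space all of these far apart along the real axis. Bearings between different groups then stay in the sectors centered at $0$ and $\pi$ under all the perturbations. The argument applies to each of the $\lfloor V/k\rfloor\binom k2=\Omega(VB)$ links within circles.

(b) Place the nodes at $1,\dots,V$ on the real axis in uniformly random order. Each training has two possible answers, and an output with error below $\pi/2$ determines the order. For fixed coins, at most $2^n$ orders are answered correctly within $n$ trainings.

For $V\ge3$, take $n=\lfloor\log_2(V!/3)\rfloor$. The algorithm succeeds within $n$ trainings with probability at most $1/3$. So it uses more than $n$ trainings with probability at least $1/3$. For $V=2$, the same argument with $n=0$ gives a positive constant cost. □

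### E. Proof of Corollary 1

Take $\delta=\delta_0$ and $\epsilon=\kappa\pi/B$. If $\epsilon>\delta^2$, then $B=O(\kappa)$ and we keep all beams.

Otherwise, note that every link lies, in one of its directions, on a loop-free source–destination path of at most three hops. To train the link, send $n=O(D^2g^{-2}\log(VBT))$ packets on this path for each of its beams. Return the center of the empirically best beam. One training costs regret at most $3DBn$.

Draw the training samples of all links in advance. A geometric variable with mean at most $D$ has sub-exponential norm $O(D)$. By Bernstein's inequality, each empirical mean errs by $g/2$ or more with probability at most $2e^{-\Omega(ng^2/D^2)}$. So with probability at least $1-1/(VT)$, all answers satisfy Assumption 2.

Conditionally on such answers, Theorem 2 bounds the expected number of trainings by $O(V\log^3V)$. On each link, keep the $O(\kappa)$ beams centered within $4\epsilon+\pi/B$ of the estimate. These include the best beam, so the remaining rounds cost at most $R_0(T)$. The complementary event contributes at most $TVD/(VT)=D$. □

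### F. Useful Facts

The first fact is a one-dimensional semi-separated pair decomposition [14], [15].

**Lemma 2.** *From the values $\hat\alpha_i$ one can compute fans with $\sum(|A|+|W|)=O(\delta^{-2}m\log2m)$ such that every pair of $S$ is a row–column pair of some fan.*

*Proof.* Sort the values $\hat\alpha_i$ modulo $\pi$. For $k=0,\dots,\lceil\log_2m\rceil$, cut the list into consecutive groups of size $2^k$, the last possibly smaller. The $O(m/2^k)$ groups of level $k$ span arcs of $\mathbb R/\pi\mathbb Z$ with disjoint interiors.

Call two groups of one level *close* if they are equal, or if the distance between their arcs is less than $\delta^{-2}$ times the length of the shorter arc. By packing, a group is close to only $O(\delta^{-2})$ groups whose arcs are at least as long. So level $k$ has $O(\delta^{-2}m/2^k)$ close pairs.

Select every pair of groups that is not close but whose parents are close. The selected pairs have total size $O(\delta^{-2}m)$ per level. Two distinct nodes are in groups that are not close at level 0 and are close at the top level. So some selected pair covers them.

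For a selected pair, let $U$ be the group with the shorter arc and $W$ the other group. Let $\ell$ be the length of the arc of $U$, and $\alpha$ a point on it. Split $U$ according to whether $\hat\alpha_i$ is within $\ell$ of $\alpha$ or of $\alpha+\pi$. Each nonempty part forms a fan with $W$. □

**Lemma 3.** *Suppose the bearings of $n$ nodes from the origin are within $\omega\le1/10$ of a known direction. With $O(n\log2n)$ expected trainings, the nodes can be listed so that $r_i\le(1+O(\omega))r_{i'}$ whenever $i$ precedes $i'$.*

*Proof.* Rotate the known direction to $0$ and write $z=X+\mathrm iY$. Then $|Y|\le X\tan\omega$ and $X\le r\le X/\cos\omega$.

Choose a uniformly random pivot and train its link to every other node. An answer within $\pi/4$ of $0$ or $\pi$ gives the true sign of the difference in $X$. For any other answer, the true bearing is at least $\pi/6$ from the real axis. In that case

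$$|X-X'|\le\sqrt3\,|Y-Y'|\le\sqrt3\,(X+X')\tan\omega ,$$

so $X'/X=1+O(\omega)$, and we declare a tie.

Output the smaller nodes sorted recursively, then the pivot and its ties, then the larger nodes sorted recursively. If $i$ precedes $i'$, comparing both with the pivot of the last call that contains both gives $X_i\le(1+O(\omega))X_{i'}$.

Each recursive call receives a subset of what exact quicksort on $X$ would pass to it. The usual quicksort recurrence therefore bounds the expected cost. □

**Lemma 4.** *Let $f_1,\dots,f_n$ lie in a known interval of length $\Lambda$, with $f_k\le f_{k'}+\eta$ for $k<k'$. Suppose each $f_k$ can be read with error at most $\eta'$. Divide the interval into $N$ equal parts. With $O(N\log2n)$ readings, the list can be cut into at most $N$ runs of consecutive indices, each labeled by the midpoint $y$ of a part, so that on each run*

$$|f_k-y|\le\eta+\eta'+\Lambda/(2N).$$

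*Proof.* Let $\tau_0\le\dots\le\tau_N$ be the endpoints of the parts. For $0<q<N$, binary search finds $k_q\in\{0,\dots,n\}$ such that the reading at $k_q$ is at most $\tau_q$ and the reading at $k_q+1$ exceeds $\tau_q$. Here the readings at $0$ and $n+1$ count as $-\infty$ and $+\infty$. The search does not need the readings to be monotone.

It follows that $f_k\le\tau_q+\eta+\eta'$ for $k\le k_q$, and $f_k\ge\tau_q-\eta-\eta'$ for $k>k_q$. The same holds for $k_0=0$ and $k_N=n$.

Assign $k$ to part $q$, where $q\ge1$ is the least index with $k\le k_q$. Then $k>k_{q-1}$, which gives the error bound. The indices assigned to each part are consecutive. □
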